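# Perfect $L_p$ Sampling from the History of a Data Stream

Claude

*Autonomous unpublished manuscript*

## Abstract

A perfect $L_p$ sampler reads a stream of insertions and deletions and returns coordinate $i$ with probability $|f_i|^p/\|f\|_p^p \pm 1/\mathrm{poly}(n)$, where $f\in\mathbb Z^n$ is the final vector. Jayaram and Woodruff showed that polylogarithmic space suffices for $p\le 2$. We ask what happens if a coordinate is weighted instead by its *peak*, the largest value $|f_i|$ ever takes, or by its *range*, the difference between its largest and smallest values. The two agree in strict turnstile streams, where no coordinate is ever negative.

We determine the one-pass space complexity of both problems, up to polylogarithmic factors, for every $p\in(0,2]$ and every relative error $\nu$. Perfect sampling takes polylogarithmic space if $p\le1$ or if the stream is strict. In all remaining cases the complexity is
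$$\tilde\Theta\big(\min\{1/\nu,\;n^{1/p}\}^{\,p-1}\big).$$
Thus for $p=2$, allowing negative values raises the cost of a perfect sample from $\mathrm{polylog}(n)$ to $\tilde\Theta(\sqrt n)$ bits.

For $p\le 1$, our range sampler uses $O(\log^2 n)$ bits and fails with probability $1/\mathrm{poly}(n)$. The same guarantee for the final vector is known to require $\Omega(\log^3 n)$ bits. Finally, we estimate the $p$-th moment of the peaks or ranges to within $1\pm\epsilon$ in $\tilde O(\epsilon^{-2})$ bits, which is optimal up to polylogarithmic factors.

## 1 Introduction

A turnstile stream modifies a vector $f\in\mathbb Z^n$, initially zero, by updates $f_i\leftarrow f_i+\Delta$. Write $f^{(t)}$ for the vector after $t$ of the $m$ updates. An $L_p$ sampler returns an index $i$ with probability proportional to $|f_i^{(m)}|^p$.

Monemizadeh and Woodruff [MW10] gave the first small-space samplers with relative error $\nu$, and the space was reduced in [AKO11, JST11]. Jayaram and Woodruff [JW18] then removed the dependence on $\nu$ altogether. Later work has treated zero additive error [JWZ22, PW25], $p>2$ and other weight functions [WXZ25], and fast updates [SWZ25, WZ26]. These turnstile samplers all weight a coordinate by its final value.

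The sampler of [JW18] is built on an exponential race. If $t_1,\dots,t_n$ are independent exponential variables, the index maximizing $|f_i|/t_i^{1/p}$ has exactly the $L_p$ distribution. A maximum over coordinates commutes with a maximum over time. So if the race is watched throughout the stream, the holder of the all-time record is distributed according to the $p$-th powers of the *peaks* of the coordinates. Can this distribution also be sampled perfectly in small space?

**Definition 1.** The *peak* and the *range* of coordinate $i$ are
$$\max_{0\le t\le m}|f_i^{(t)}|\qquad\text{and}\qquad \max_{0\le t\le m}f_i^{(t)}-\min_{0\le t\le m}f_i^{(t)}.$$
Let $R_i$ denote either one, and let $W=\sum_i R_i^p$. An *$L_p$ peak (or range) sampler with relative error $\nu\in[0,1)$* outputs `FAIL` with probability at most $1/2$. Conditioned on not failing, it outputs each $j$ with probability
$$(1\pm\nu)\,R_j^p/W\pm n^{-c},$$
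where $c\ge1$ is an arbitrarily large constant. The sampler is *perfect* if $\nu=0$.

We are not aware of earlier work on these problems. The closest is the work on dominance norms [CM03, SHKT07], which sums coordinatewise maxima when each candidate value arrives whole. In our setting a value never appears in the stream. It is a sum of updates interleaved with those of other coordinates.

The moment $W$ can also be viewed as a cascaded norm of the history. Approximate algorithms are therefore implicit in precision sampling [AKO11, JST11]. For $p>1$ that approach gives $\tilde O(\nu^{-p})$ bits for sampling and $\tilde O(\epsilon^{-2-p})$ bits for estimation. It does not give a perfect sampler.

| Weight | Stream | $p$ | Space (bits) | Notes | Citation |
|---|---|---|---|---|---|
| final value | strict or general | $(0,2)$ | $\Theta(\log^3 n)$ | perfect | [JW18, KNP+17] |
| range | strict or general | $(0,1]$ | $O(\log^2 n)$ | perfect | Theorem 1 |
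| peak | general | $(0,1]$ | $\mathrm{polylog}(n)$ | perfect | Theorem 2 |
| peak = range | strict | $(1,2]$ | $\mathrm{polylog}(n)$ | perfect | Theorem 3 |
| peak or range | general | $(1,2]$ | $\tilde\Theta(\min\{1/\nu,n^{1/p}\}^{p-1})$ | relative error $\nu$ | Theorems 2, 5 |

*Figure 1: One-pass sampling with failure probability $1/\mathrm{poly}(n)$. Theorem 5 holds even for failure probability $1/2$.*

### 1.1 Our Contributions

We answer the question above for all $p\in(0,2]$, as summarized in Figure 1. None of our algorithms uses a random oracle.

For $p\le1$ we give a perfect range sampler using $O(\log^2 n)$ bits and no hash functions (Theorem 1). It works for any nondecreasing concave function of the range. With $O(\log^3 n)$ bits, it samples from the range over any window that ends at the present time and is named after the stream. Sampling from the *net change* over such a window needs linear space (Remark 1).

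For $1<p\le2$ the answer depends on the signs of the coordinates. Strict turnstile streams admit a perfect sampler in polylogarithmic space (Theorem 3). General streams require $\Omega(\min\{1/\nu,n^{1/p}\}^{p-1})$ bits (Theorem 5), and we match this up to polylogarithmic factors (Theorem 2). For the range, the lower bound holds even if no coordinate ever falls below $-1$.

Jayaram and Woodruff observed that not even an $\Omega(1/\nu)$ lower bound was known for $L_p$ sampling, and proved that none exists. For $L_2$ sampling from the history, $1/\nu$ is the true complexity for all $\nu\ge n^{-1/2}$.

Estimation has no such transition. We approximate $W$ in $\tilde O(\epsilon^{-2})$ bits for every $p\le2$, in general streams (Theorem 4).

### 1.2 Applications

Suppose $f_i$ is the memory held by process $i$, or the number of open connections of customer $i$. Then $\sum_i R_i$ is the capacity needed to give every user a private reservation. By contrast, $\max_t\sum_i f_i^{(t)}$ is the capacity needed by a shared pool. The second quantity takes one counter and its running maximum. Our results estimate the first, and they attribute it to individual users by unbiased samples. These samples remain informative even if every resource has been released and the final vector is zero.

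Peak sampling also contains two familiar problems. In an insertion-only stream it is ordinary $L_p$ sampling. If each value is inserted and immediately deleted, it is sampling from a dominance norm.

### 1.3 Our Techniques

**Prior Algorithms.** The sampler of [JW18] cannot always identify the winner of its race, so it sometimes fails. Duplicating the coordinates makes failure almost independent of who won. With histories, the winner must be recognized near the time of its own peak, and the noise at that time depends on the winner. Theorem 5 shows that this difficulty cannot be removed in general. The usual derandomization, which reorders the stream [Ind06], is also unavailable because reordering changes the peaks.

**Last Crossings.** View a coordinate as a walk on $\mathbb Z$. Its range is the number of distinct edges it crosses. We cannot name the edge crossed by an update, since we do not know the current value. However, if we remember an update, we can tell when its edge is crossed *again*.

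This suffices to run the distinct-elements algorithm of Chakraborty, Vinodchandran and Meel [CVM22], which only compares new elements with stored ones. We weight the edges by telescoping increments, as in [AMS99, JWZ22], and compute the winner of an exponential race exactly. Related bookkeeping for signed updates appears in [GLH07, CCD12]. The extension to windows follows the timestamp idea used for suffix queries in [BBCW26].

**Telescoping Across Levels.** For larger $p$ we subsample at geometric rates, as in [IW05, BO13], and run a count-sketch whose counters remember their extremes. A coordinate that survives $j$ levels beyond the level where it becomes heavy is estimated $2^{j/p}$ times more accurately. This happens with probability $2^{-j}$. Reweighting the successive corrections removes the bias, as in the randomized telescoping of Rhee and Glynn [RG15].

A sampler also needs its weights to be nonnegative and bounded. The corrections have size $2^{j(1-1/p)}$, which explains both the transition at $p=1$ and the exponent $p-1$.

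**Strict Streams.** Once a coordinate becomes heavy, we record its later updates exactly, as in sample-and-hold [EV03]. In a strict stream its peak is then a known number plus one unknown offset. The offset has unbiased linear estimates, and a Taylor series converts these into an estimate of $R_i^p$, as in [WXZ25].

**The Lower Bound.** In a general stream the dependence on the unknown offset can have a corner. We make the offset the difference of two bits held by different players, so that the peak reveals their XOR. An $s$-bit algorithm can predict one of $N$ bits with advantage about $\sqrt{s/N}$. It can predict the XOR only with advantage $O(s/N)$, while a sampler must do better. Lower bounds that are linear in the advantage are known for disjointness [BM13], and the inequality we use is a standard first-level estimate for XOR protocols (see [GSTW23]).

## 2 Preliminaries

The stream is fixed before the algorithm draws its random bits. Updates satisfy $|\Delta|\le M$, with $mM\le\mathrm{poly}(n)$. We assume $W>0$, so that $W\ge1$.

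The exponent $p$ is a constant. The letter $C$ denotes constants, and $\tilde O$ hides powers of $\log n$. An event holds *with high probability* if it fails with probability at most $n^{-c'}$, where $c'$ can be made as large as we like by increasing constants in the space bound. We let $\lambda=\Theta(\log n)$ be an even integer with a sufficiently large leading constant.

**Fact 1** ([SSS95]). *If $X$ is a sum of $\lambda$-wise independent variables in $[0,1]$ and $x\ge\lambda$, then $\Pr[X\ge x]\le(e\,\mathbb E[X]/x)^\lambda$.*

**Fact 2** (Khintchine's inequality). *If $\sigma_j$ are $\lambda$-wise independent uniform signs, then $\mathbb E(\sum_j\sigma_jv_j)^\lambda\le(\sqrt\lambda\,\|v\|_2)^\lambda$. Hence $|\sum_j\sigma_jv_j|\le e\sqrt\lambda\,\|v\|_2$ with probability at least $1-e^{-\lambda}$.*

For a path $x=(x^{(t)})_t$ starting at $0$, let $\Phi(x)$ be its peak or its range, whichever is under discussion. In both cases $\Phi$ is a norm, and
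$$\max_t|x^{(t)}|\le\Phi(x)\le2\max_t|x^{(t)}|.$$
We write $R_i^{(t)}$ for $\Phi$ of the path of coordinate $i$ up to time $t$.

### 2.1 Count-Sketch and Count-Range

*Count-range* on a set $S\subseteq[n]$ is a count-sketch [CCF02] of the coordinates in $S$, with $\Theta(\log n)$ independent rows of $B$ counters. Each row has a pairwise independent bucket function and an independent sign function $\sigma$ that is $\lambda$-wise independent.

Every counter also stores the largest and smallest values it has held, and these determine $\Phi$ of its path. The estimate $\hat R_i^{(t)}$ is the median, over the rows, of $\Phi$ of the counter containing $i$.

**Lemma 1.** *Let $0<p\le2$, $\theta>0$ and $0<\beta<1$. Suppose that*
$$\sum_{j\in S}\min\{R_j,\theta\}^p\le\lambda\theta^p.\tag{1}$$
*If $B\ge40\lambda(6\sqrt\lambda/\beta)^p$, then with high probability $|\hat R_i^{(t)}-R_i^{(t)}|\le\beta\theta$ for all $i\in S$ and all $t$. The space is $\tilde O(\beta^{-p})$ bits.*

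*Proof.* Let $\gamma=\beta\theta/(6\sqrt\lambda)$, so that $\gamma\le\theta$ and $\lambda\theta^p/\gamma^p\le B/40$. By (1), at most $B/40$ coordinates of $S$ have $R_j>\gamma$. The remaining coordinates satisfy
$$\sum R_j^2\le\gamma^{2-p}\lambda\theta^p\le\gamma^2B/40.$$

Fix $i$ and a row. By a union bound and Markov's inequality, with probability at least $19/20$ the other coordinates in the bucket of $i$ satisfy $\sum R_j^2\le\gamma^2$. Let $N^{(t)}$ be their signed sum at time $t$. Since $|f_j^{(t)}|\le R_j$, Fact 2 and a union bound over $t$ give $\max_t|N^{(t)}|\le e\sqrt\lambda\,\gamma$ with high probability.

The path of the counter is $\sigma(i)f_i+N$. By the triangle inequality, its norm on every prefix is within $2e\sqrt\lambda\,\gamma\le\beta\theta$ of $R_i^{(t)}$. Each row is therefore accurate at all times with probability at least $9/10$. A Chernoff bound over the rows and a union bound over $i$ finish the proof. ∎

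## 3 Last Crossings

In this section $R_i$ is the range, and $R_i[u,t]$ is the range of coordinate $i$ over times $u,\dots,t$. We replace each update by $|\Delta|$ unit updates. This preserves ranges and keeps $m\le\mathrm{poly}(n)$.

**Definition 2.** The unit update $(i,\Delta)$ at time $\tau$ creates a *token* of coordinate $i$. Its *displacement* at time $t\ge\tau$ is $\Delta\cdot(f_i^{(t)}-f_i^{(\tau-1)})$. The token is *live* until its displacement first equals $0$. Its *reach* is its largest displacement so far.

These quantities depend only on updates from time $\tau$ onward. A token can therefore be maintained in $O(\log n)$ bits.

**Lemma 2.** *The tokens of coordinate $i$ that are created after time $u$ and live at time $t$ have reaches exactly $1,2,\dots,R_i[u,t]$.*

*Proof.* Each update to $i$ crosses an edge $\{h-1,h\}$ of $\mathbb Z$. Its token stays live until that edge is crossed again. So the tokens in question correspond to the last crossings of the distinct edges crossed after time $u$. There are $R_i[u,t]$ such edges.

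Consider a live token created at time $\tau$, with reach $r$. From time $\tau$ onward, the walk has crossed exactly the $r$ edges between displacement $0$ and displacement $r$. Hence exactly $r$ live tokens of $i$ were created at or after time $\tau$. The reach is thus the token's rank in order of recency. ∎

Let $G$ be nondecreasing and concave, with $G(0)=0$ and $G(1)=1$. Put $\omega(r)=G(r)-G(r-1)$, and assume that $\omega$ can be evaluated to relative precision $1/\mathrm{poly}(n)$ in $O(\log n)$ space. The main example is $G(x)=x^p$ with $p\le1$.

Each token receives an independent rate-one exponential $E$. Its *key* is $E/\omega(r)$, where $r$ is its current reach. By concavity, **keys never decrease**.

> **`Last-Crossing Sampler`**
>
> Keep a set $\mathcal T$ of tokens, initially empty, and a threshold $\Theta=\infty$. Let $k=\Theta(\log n)$. On each unit update $(i,\Delta)$:
>
> 1. Update the stored tokens of coordinate $i$, and discard any that is no longer live.
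> 2. Add the new token to $\mathcal T$, and discard all tokens with key at least $\Theta$.
> 3. If $|\mathcal T|>k$, set $\Theta$ to the largest stored key and discard the tokens with that key.
>
> At the end, output the coordinate of the stored token with the smallest key, or `FAIL` if $\mathcal T$ is empty.

*Figure 2: The sampler for concave weights.*

**Theorem 1.** *In a general turnstile stream, one can output each $i$ with probability $G(R_i)/\sum_jG(R_j)\pm n^{-c}$, failing with probability at most $n^{-c}$, using $O(\log^2n)$ bits. With $O(\log^3n)$ bits, the same holds for the ranges $R_i[u,m]$, for any fixed $u<m$ that is revealed after the stream.*

*Proof.* Fix $u$, with $u=0$ for the first claim. Let $W_u=\sum_iG(R_i[u,m])$, which lies in $[1,m]$. Call a token *relevant* if it is live and was created after time $u$.

Liveness and reach are determined by the stream alone. So at any fixed time $t$, the relevant keys are independent exponentials. By Lemma 2, their rates on coordinate $i$ sum to $G(R_i[u,t])$. The smallest relevant key at time $m$ therefore belongs to $i$ with probability exactly $G(R_i[u,m])/W_u$. Call its token the *winner*. It suffices to output the winner's coordinate with high probability.

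Choose $c'$ large enough that $m\le n^{c'}$. Let $k=\lceil12c'\ln n\rceil$, and let $\theta^*$ be the power of two in $[c'\ln n/W_u,\;2c'\ln n/W_u)$. With high probability both of the following hold:

1. At every time, at most $k$ relevant tokens have key at most $\theta^*$.
2. The winner's final key is at most $\theta^*$.

For (1), the total relevant rate never exceeds $W_u$. The count at a fixed time is thus a sum of independent indicators with mean at most $2c'\ln n$, and it exceeds $k$ with probability at most $2^{-k}$. We take a union bound over times. Event (2) fails with probability $e^{-\theta^*W_u}\le n^{-c'}$.

Now run Figure 2, with $u=0$. The threshold is only ever lowered to the largest of $k+1$ live keys, so by (1) it stays above $\theta^*$. By (2) and the monotonicity of keys, the winner's key is at most $\theta^*$ throughout its life. Hence the winner is never discarded, and it determines the output.

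For the second claim, keep a list for each of the $O(\log n)$ possible values $\theta$ of $\theta^*$. The list admits every new token, together with its creation time. It discards a token that dies or whose key exceeds $\theta$. If it then holds $k+1$ tokens, it discards the oldest.

In the list for $\theta^*$, this last rule can remove a relevant token only if all $k+1$ tokens are relevant, which (1) forbids. So the winner survives. We output the coordinate of the smallest relevant key in any list.

It remains to account for precision. With high probability, $O(\log n)$ bits per token determine every key that can matter to within a factor $1\pm n^{-c'}$. Replacing each computed key by its running maximum preserves monotonicity. The bounds for (1) and (2) tolerate this perturbation.

The winner changes only if the two smallest exact keys have ratio $1+O(n^{-c'})$. By memorylessness, their ratio is at least $1+E'/E''$ for independent rate-one exponentials $E',E''$. So this has probability $O(n^{-c'})$. ∎

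**Remark 1.** The window guarantee has no analogue for net changes. Given $x\in\{1,2\}^n$, stream the blocks $(+e_{x_j},-e_{x_j})$ for $j=1,\dots,n$. The net change over the window starting in the middle of block $j$ is $-e_{x_j}$. Sampling from it reveals $x_j$, so the lower bound for the Index problem gives $\Omega(n)$ bits.

## 4 The Sampling Algorithm

We now let $0<p\le2$, and let $R_i$ be either the peak or the range. The algorithm consists of independent *trials*. Each trial has a guess $V$ for $W$, and parameters $K\in[1,n]$ and $\beta\le1/16$. Set
$$L=\lceil\log_2(n/K)\rceil,\qquad\theta_\ell=(V2^{-\ell})^{1/p}.$$

> **`Trial`$(V)$**
>
> 1. Choose independent functions $h_1,\dots,h_L:[n]\to\{0,1\}$, each $\lambda$-wise independent and uniform. Let $S_\ell=\{i:h_1(i)=\dots=h_\ell(i)=1\}$, with $S_0=[n]$.
> 2. For each $\ell<L$, run an independent count-range on $S_\ell$ with accuracy $\beta$. Call its final estimates $\hat R_{i,\ell}$.
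> 3. Track the coordinates of $S_L$ exactly, and put $\hat R_{i,L}=R_i$. Abort if $|S_L|>\lambda K$.
> 4. Let $k_i$ be the least $\ell$ such that $i\in S_\ell$ and either $\hat R_{i,\ell}\ge\theta_\ell$ or $\ell=L$. Call $i$ a *candidate* if such an $\ell$ exists.
> 5. Give each candidate a weight $w_i$, as in Section 4.1 or 4.2. Put $w_i=0$ for all other $i$.
> 6. If all $w_i\ge0$ and $\sum_iw_i\le\Lambda V$, output $i$ with probability $w_i/(\Lambda V)$. In all other cases output nothing. Here $\Lambda=\Theta(\log^2n)$.

*Figure 3: One trial of the sampler.*

Steps 4–6 scan the indices and recompute their weights, so the weights need not be stored. In the analysis we let a trial continue when it would abort. For $V\ge W$, the next lemma shows that this changes the outcome with only polynomially small probability.

Computing the weights to $O(\log n)$ bits likewise affects only the additive error. All weights are bounded in absolute value by a fixed polynomial in $n$. Events of sufficiently small probability therefore contribute negligibly to expectations.

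**Lemma 3.** *Suppose $V\ge W$. Let $\mathcal E$ be the event that $|S_L|\le\lambda K$, that (1) holds for every pair $(S_\ell,\theta_\ell)$, and that every count-range satisfies the conclusion of Lemma 1. Then $\mathcal E$ holds with high probability, even conditioned on $i\in S_L$ for a fixed $i$. On $\mathcal E$:*

*(a) Every candidate has $R_i\le C\theta_{k_i}$. If $k_i<L$, then also $R_i\ge\frac{15}{16}\theta_{k_i}$.*

*(b) The sum of $2^{k_i}R_i^p$ over all candidates is $O(V\log^2n)$.*

*Proof.* The sum $\sum_{j\in S_\ell}\min\{R_j/\theta_\ell,1\}^p$ has mean at most $W/V\le1$, and $\mathbb E|S_L|\le K$. Fact 1 and Lemma 1 show that $\mathcal E$ holds with high probability. Conditioning on $i\in S_L$ multiplies the failure probability by at most $2^L\le2n$.

For (a), the lower bound follows from $\hat R_{i,k_i}\ge\theta_{k_i}$. If $k_i=0$, then $R_i\le W^{1/p}\le\theta_0$. Otherwise $\hat R_{i,k_i-1}<\theta_{k_i-1}$, so $R_i\le\frac{17}{16}2^{1/p}\theta_{k_i}$.

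For (b), the candidates with $k_i=\ell$ satisfy $R_i^p\le C\min\{R_i,\theta_\ell\}^p$. By (1), they contribute at most $C2^\ell\lambda\theta_\ell^p=C\lambda V$. Sum over $\ell$. ∎

The next identity lets us compute expectations without knowing the probability that a coordinate becomes a candidate.

**Lemma 4.** *Fix $i$. For each $\ell$, let $X_\ell$ be defined when $i\in S_\ell$, and let it depend only on the randomness of levels $0,\dots,\ell$. Then*
$$\mathbb E\sum_{\ell:\,i\in S_\ell}2^\ell X_\ell=\mathbb E\Big[\sum_{\ell=0}^LX_\ell\;\Big|\;i\in S_L\Big].$$

*Proof.* Since $\Pr[i\in S_\ell]=2^{-\ell}$, the $\ell$-th term on the left is $\mathbb E[X_\ell\mid i\in S_\ell]$. The further condition $h_{\ell+1}(i)=\dots=h_L(i)=1$ is independent of levels $0,\dots,\ell$. ∎

**Lemma 5.** *Suppose that whenever $V\ge W$, the weights satisfy:*

*(i) with high probability, $0\le w_i\le C2^{k_i}R_i^p$ for every candidate $i$;*

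*(ii) $\mathbb E[w_i]=(1\pm\nu/3)R_i^p\pm n^{-c'}$ for every $i$.*

*Then $O(\log^4n)$ trials give a sampler with relative error $\nu$ and failure probability $n^{-c}$.*

*Proof.* By (i) and Lemma 3(b), the test in Step 6 passes with high probability. So a trial with $V\ge W$ outputs $i$ with probability
$$(1\pm\nu/3)\frac{R_i^p}{\Lambda V}\pm n^{-c''},\tag{2}$$
where $c''$ is as large as we like. Conditioned on producing an output, such a trial has the distribution required by Definition 1.

Let $V$ run over the $O(\log n)$ powers of two from $1$ up to a polynomial upper bound on $W$. Use $\Theta(\Lambda\log n)$ independent trials for each. Inspect the trials in decreasing order of $V$, and return the first output found.

For the guess in $[W,2W)$, each trial succeeds with probability $\Omega(1/\Lambda)$. Thus, with high probability, we stop before reaching any guess below $W$. ∎

### 4.1 General Turnstile Streams

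For an integer $J$, write $k=k_i$ and define
$$w_i=2^k\hat R_{i,k}^p+\sum_{\substack{k<\ell\le\min\{k+J,L\}\\ i\in S_\ell}}2^\ell\big(\hat R_{i,\ell}^p-\hat R_{i,\ell-1}^p\big).\tag{3}$$

The $\ell$-th term, including the decision whether it is present, depends only on levels $0,\dots,\ell$. When $i\in S_L$, the terms without their factors $2^\ell$ telescope. Lemma 4 therefore gives
$$\mathbb E[w_i]=\mathbb E\big[\hat R_{i,\min\{k_i+J,L\}}^p\;\big|\;i\in S_L\big].\tag{4}$$

On $\mathcal E$, if $k<L$, then Lemma 3(a) shows that $R_i$ and all its estimates at levels $\ell\ge k$ are $\Theta(\theta_k)$. By the mean value theorem, for $\ell>k$,
$$2^\ell\big|\hat R_{i,\ell}^p-\hat R_{i,\ell-1}^p\big|\le C\beta\,2^\ell R_i^{p-1}\theta_\ell\le C'\beta V\,2^{(\ell-k)(1-1/p)}.\tag{5}$$

**Theorem 2.** *In general turnstile streams there are $L_p$ peak and range samplers with failure probability $n^{-c}$ and the following guarantees. For $p\le1$, they are perfect and use $\mathrm{polylog}(n)$ bits. For $1<p\le2$ and $\nu\in[0,1)$, they have relative error $\nu$ and use $\tilde O(\min\{1/\nu,n^{1/p}\}^{p-1})$ bits.*

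*Proof.* If $p\le1$, take $K=1$ and $J=L$. If $p>1$, let $\mu=\min\{1/\nu,n^{1/p}\}$, and take $K=\mu^{p-1}$ and $J=\lceil\log_2\mu\rceil$. In both cases, let $\beta=K^{-1/p}/(C_0\log n)$ for a large constant $C_0$. A trial then uses $\tilde O(K)$ bits. We verify the hypotheses of Lemma 5.

For (i), assume $\mathcal E$. If $k=L$, then $w_i=2^LR_i^p$. Otherwise, the first term of (3) is at least $V$ and at most $C2^kR_i^p$.

Our parameters ensure that $2^{j(1-1/p)}\le2K^{1/p}$ for $0\le j\le J$. So by (5), the remaining terms have total absolute value $O(\beta VK^{1/p}\log n)$, which is at most $V/2$. This proves (i).

For (ii), suppose first that $p\le1$ or $\mu=n^{1/p}$. Then $J=L$, and (4) gives $\mathbb E[w_i]=R_i^p$ exactly.

Now suppose $\mu=1/\nu$. The estimate in (4) is exact if $k+J\ge L$. Otherwise, on $\mathcal E$, its relative error is at most
$$C\beta\,\theta_{k+J}/\theta_k\le C\beta\mu^{-1/p}=\frac{C}{C_0\,\mu\log n}\le\nu/3.$$
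Since $\mathcal E$ holds with high probability given $i\in S_L$, this proves (ii). ∎

### 4.2 Strict Turnstile Streams

Assume now that $f^{(t)}\ge0$ for all $t$, so that $R_i=\max_tf_i^{(t)}$. Take $K=1$ and $\beta=1/16$. We add a structure to every level $\ell<L$. Write $\theta=\theta_\ell$.

**Holding a Coordinate.** Process each update to $i\in S_\ell$ in count-range as before, and then query the current estimate of $i$. The first time that this estimate is at least $\theta/2$, we *hold* $i$. Beginning with this update, we maintain the exact sum of the updates to $i$, and the maximum $o_i$ of that sum. The trial aborts if more than $6\lambda$ coordinates are held at one level.

All updates to $S_\ell$ that are not recorded in this way define a vector $y$. Thus $y_i$ is frozen just before $i$ is held, and $y_i=f_i^{(m)}$ if $i$ is never held.

We maintain the counters $\langle\sigma_{q,a},y\rangle$ for $q\le Q=\Theta(\log n)$ and $a\le A=\lceil(16e\lambda)^2\rceil$. The sign vectors $\sigma_{q,a}$ are mutually independent, and each is $2\lambda$-wise independent. They play no part in deciding which coordinates are held.

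**Lemma 6.** *On $\mathcal E$, at most $6\lambda$ coordinates are held at level $\ell$, and $\|y\|_2^2\le\lambda\theta^2$. Every candidate with $k_i=\ell$ is held and satisfies $R_i=y_i+o_i$.*

*Proof.* A held coordinate has $R_j\ge\frac7{16}\theta$. By (1), there are at most $(16/7)^p\lambda\le6\lambda$ of them.

After every update to $j$ that goes into $y$, the estimate of $j$ was below $\theta/2$. So the peak of $j$ over that part of the stream is below $\frac9{16}\theta$. In particular, $0\le y_j\le\min\{R_j,\theta\}$, and (1) gives
$$\|y\|_2^2\le\theta^{2-p}\lambda\theta^p=\lambda\theta^2.$$

A candidate with $k_i=\ell$ has $R_i\ge\frac{15}{16}\theta$. It is therefore held, and its peak is not attained before it is held. Hence $R_i=y_i+o_i$. ∎

For a held candidate with $k_i=\ell<L$, put $\rho=\hat R_{i,\ell}$ and
$$Z_q=o_i+\frac1A\sum_{a=1}^A\sigma_{q,a}(i)\langle\sigma_{q,a},y\rangle.$$
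Let $\xi_q$ be $Z_q/\rho-1$, clipped to the interval $[-1/8,1/8]$. Define
$$Y_i=\rho^p\sum_{q=0}^Q\binom pq\,\xi_1\cdots\xi_q.$$
If $k_i=L$, put $Y_i=R_i^p$. In any other case put $Y_i=0$. The weight of a candidate is $w_i=2^{k_i}Y_i$.

**Theorem 3.** *For $0<p\le2$, there is a perfect $L_p$ peak sampler for strict turnstile streams that uses $\mathrm{polylog}(n)$ bits and fails with probability at most $n^{-c}$.*

*Proof.* Fix all the randomness other than the vectors $\sigma_{q,a}$, and suppose that $\mathcal E$ holds. Consider a candidate with $k_i=\ell<L$.

Since $|\binom pq|\le2$ for all $q$, we always have $|Y_i/\rho^p-1|\le2\sum_{q\ge1}8^{-q}=2/7$. As $\rho=\Theta(R_i)$, hypothesis (i) of Lemma 5 follows.

By Lemma 6,
$$Z_q-R_i=\frac1A\sum_a\sum_{j\ne i}\sigma_{q,a}(i)\sigma_{q,a}(j)\,y_j.$$
The products of signs in this sum are $\lambda$-wise independent and uniform. So $\mathbb E[Z_q]=R_i$. By Fact 2, with high probability,
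$$|Z_q-R_i|\le e\sqrt\lambda\,\|y\|_2/\sqrt A\le\theta/16.$$

We also have $|\rho-R_i|\le\theta/16$ and $\rho\ge\theta$. Hence, with high probability, clipping has no effect. Because $|Z_q|\le\mathrm{poly}(n)$, the $\xi_q$ are independent with a common mean
$$\bar\xi=R_i/\rho-1\pm n^{-c'}.$$
The binomial series now gives
$$\mathbb E[Y_i]=\rho^p\sum_{q=0}^Q\binom pq\bar\xi^{\,q}=\rho^p\big((1+\bar\xi)^p\pm8^{-Q}\big)=R_i^p\pm n^{-c''}.$$

Finally, apply Lemma 4 with $X_\ell=Y_i$ if $k_i=\ell$, and $X_\ell=0$ otherwise. Given $i\in S_L$, coordinate $i$ is always a candidate, and $\mathcal E$ holds with high probability. Therefore
$$\mathbb E[w_i]=\mathbb E[Y_i\mid i\in S_L]=R_i^p\pm2n^{-c''}.$$
This is hypothesis (ii) with $\nu=0$. Each trial uses $\mathrm{polylog}(n)$ bits, so Lemma 5 completes the proof. ∎

## 5 Estimating the Moments of the History

For $p>1$, the untruncated weights (3) can be negative or very large. They nevertheless have small variance, which is all that estimation needs.

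**Theorem 4.** *For $0<p\le2$, the sum $W$ of $p$-th powers of the peaks, or of the ranges, of a general turnstile stream can be approximated to within $1\pm\epsilon$, with probability $2/3$, using $\tilde O(\epsilon^{-2})$ bits.*

*Proof.* We may assume $\epsilon\ge1/n$, since otherwise we can track every coordinate.

First we select a guess. Run the trials of Theorem 2 with $\nu=1/2$. Let $V$ be the largest guess for which at least a $1/(4\Lambda)$ fraction of the trials produce an output. By (2) and Chernoff bounds, $W\le V\le8W$ with high probability.

In parallel, for every guess, run independent trials with $K=1$, $J=L$ and $\beta=1/16$. Let $\hat W=\sum_iw_i$ for one such trial with the selected guess. By (4), $\mathbb E[\hat W]=W$.

On $\mathcal E$, the first terms of (3) sum to $O(V\log^2n)$ by Lemma 3(b). A correction at level $\ell$ occurs only if $R_i\ge\theta_\ell/2$. By (5), the corrections at that level have total absolute value $O(T_\ell)$, where
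$$T_\ell=\sum_{i\in S_\ell:\;R_i\ge\theta_\ell/2}2^\ell R_i^{p-1}\theta_\ell.$$

We have $\mathbb E[T_\ell]\le2W$. By pairwise independence,
$$\mathrm{Var}[T_\ell]\le\sum_{i:\,R_i\ge\theta_\ell/2}2^\ell R_i^{2p-2}\theta_\ell^2=V\sum_{i:\,R_i\ge\theta_\ell/2}R_i^{2p-2}\theta_\ell^{2-p}\le4VW.$$

It follows that $\mathbb E[\hat W^2]=O(W^2\log^4n)$. The average of $O(\epsilon^{-2}\log^4n)$ independent copies is accurate by Chebyshev's inequality. ∎

If every insertion is immediately deleted, then $W$ is the number of distinct elements. So $\Omega(\min\{n,\epsilon^{-2}\})$ bits are necessary for every $p$ [Woo04].

## 6 Lower Bounds

The lower bound allows arbitrary computation and free access to a random oracle. Let $a,b\in\{0,1\}^N$ and $I\in[N]$ be independent and uniform. The stream has three parts, which depend only on $a$, on $b$ and on $I$, in that order.

**Lemma 7.** *Suppose an algorithm with $s$ bits of memory processes such a stream. Let $Z\in[-1,1]$ be any function of its output and of $I$. Then*
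$$\big|\mathbb E[Z\,(-1)^{a_I+b_I}]\big|\le3s/N.$$

*Proof.* Let $\Pi$ consist of all the random bits of the algorithm, together with its memory states after the first and second parts. For each value of $\Pi$, the consistent pairs $(a,b)$ form a product set. Thus $a$ and $b$ are independent given $\Pi$. Define
$$x_j=\mathbb E[(-1)^{a_j}\mid\Pi],\qquad y_j=\mathbb E[(-1)^{b_j}\mid\Pi].$$

A bit with bias $x$ has entropy at most $1-x^2/(2\ln2)$. Since $H(a\mid\Pi)\ge N-2s$, subadditivity gives $\mathbb E\sum_jx_j^2\le4s\ln2\le3s$. The same bound holds for $y$.

The variable $Z$ is determined by $(\Pi,I)$, and $I$ is independent of $(a,b,\Pi)$. By the Cauchy–Schwarz inequality,
$$\big|\mathbb E[Z(-1)^{a_I+b_I}]\big|=\big|\mathbb E[Zx_Iy_I]\big|\le\frac1N\,\mathbb E\sum_j|x_jy_j|\le\frac{3s}N.\qquad∎$$

**Theorem 5.** *Let $1<p\le2$. Every one-pass $L_p$ peak or range sampler for general turnstile streams with relative error $\nu$ uses*
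$$\Omega\big(\min\{1/\nu,\;n^{1/p}\}^{p-1}\big)$$
*bits. For the range, this holds even if every coordinate is always at least $-1$.*

*Proof.* Set
$$\nu'=\nu+n^{-c},\qquad T=\Big\lfloor\min\Big\{\frac1{200\nu'},\;(n-1)^{1/p}\Big\}\Big\rfloor,\qquad N=\lfloor T^p\rfloor\le n-1.$$
The claim is trivial if $T<2$. Otherwise $T=\Theta(\min\{1/\nu,n^{1/p}\})$.

The first part of the stream adds $a_j$ to each coordinate $j\le N$, and the second subtracts $b_j$. The third part adds $T$ to coordinate $n$, which serves as a reference. It then acts on coordinate $I$ as follows.

- For the range, it adds $T$. The path of $I$ is $0,\ a_I,\ a_I-b_I,\ a_I-b_I+T$. Hence $R_I=T+a_I(1-b_I)$.
- For the peak, it adds $T$ and then subtracts $2T$. Hence $R_I=T+|a_I-b_I|$.

In both cases $R_I=T$ when $a_I=b_I$, and $R_I=T+1$ when $(a_I,b_I)=(1,0)$. Moreover, $R_I\ge T$ always. We have $R_n=T$, and every other coordinate has $R_j\le1$. So $W\le(T+1)^p+T^p+N\le6T^p$.

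Let $Z=1$ if the sampler outputs $I$, let $Z=-1$ if it outputs $n$, and let $Z=0$ otherwise. Fix the stream, and let $\phi\ge1/2$ be the probability that the sampler does not fail on it. Definition 1 gives
$$\mathbb E[Z\mid a,b,I]=\phi\,\frac{R_I^p-T^p}{W}\pm2\nu'.$$
The main term is zero when $R_I=T$. When $R_I=T+1$, it is at least $\frac1{12}\big((1+1/T)^p-1\big)\ge\frac1{12T}$.

Write $Z_{\alpha\beta}=\mathbb E[Z\mid a_I=\alpha,\,b_I=\beta]$. Then
$$Z_{10}+Z_{01}-Z_{00}-Z_{11}\ge\frac1{12T}-8\nu'\ge\frac1{24T}.$$
The left side equals $-4\,\mathbb E[Z(-1)^{a_I+b_I}]$, which is at most $12s/N$ by Lemma 7. Therefore $s\ge N/(288T)=\Omega(T^{p-1})$. ∎

## 7 Conclusion

For $p\le2$, the peaks and ranges of a turnstile stream can be estimated in essentially the same space as its final vector. They can be sampled perfectly in polylogarithmic space when $p\le1$ or the stream is strict. In the remaining cases the space grows as $\nu^{-(p-1)}$, until it reaches $n^{1-1/p}$.

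Several questions about lower-order factors remain. We have not optimized the powers of $\log n$ in Theorems 2–4. We also do not know whether the $O(\log^2n)$ bound of Theorem 1 is optimal, since the known lower bounds for final values rely on deletions that erase information. Finally, Theorem 1 as stated splits large updates into unit updates, and it would be useful to process them in polylogarithmic time within the same space.
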